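\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Almost Sure Convergence of Relaxed ADMM to Local Minimizers of Generic Definable Weakly Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

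\begin{document}
\maketitle

\begin{abstract}
This paper studies the alternating direction method of multipliers (ADMM) for minimizing $F(Bu)+G(u)-\ip{a}{u}$. The functions $F$ and $G$ are closed, weakly convex and definable (for example, semialgebraic), $F$ is finite-valued, and the objective is level-bounded. Both functions may be nonsmooth, $B$ is arbitrary, and multipliers need not be unique. We prove that, for almost every $a$, the relaxed proximal ADMM with a sufficiently large fixed penalty converges to a strict local minimizer from almost every initial point in a given bounded set. This holds for every relaxation parameter in $(0,1)$ and for all but finitely many in $(1,2)$. The conclusion is false without relaxation: on a semialgebraic problem in $\R^7$, the unrelaxed method accumulates only at strict saddle points, for open sets of vectors $a$ and initial points and for all large penalties. As an application, we treat the structured cardinality penalty $\|Dx\|_0$ with no rank condition on $D$. For a level-bounded polyhedral convex loss, the method applied to a slightly perturbed capped-$\ell_1$ relaxation with a small cap converges almost surely to a strong local minimizer of the unperturbed $\ell_0$ problem.
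\end{abstract}

\section{Introduction}
Let $B\in\R^{s\times n}$ and $a\in\R^n$. The subject of this paper is the composite problem
\begin{equation}\label{P}
\min_{u\in\R^n}\ \Theta_a(u):=F(Bu)+G(u)-\ip{a}{u},\tag{P}
\end{equation}
where $F:\R^s\to\R$ and $G:\R^n\to(-\infty,+\infty]$ are weakly convex and neither is assumed to be smooth. Examples include quantile regression with the SCAD or MCP penalty, nonconvex total variation models, and nonconvex quadratic programs. Our motivating example is the structured cardinality penalized problem
\begin{equation}\label{SCP}
\min_{x}\ f(Ax)+\lambda_0\|Dx\|_0\tag{SCP}
\end{equation}
with a convex Lipschitz loss $f$. Its capped-$\ell_1$ relaxation can be written in the form \eqref{P}; see Section~\ref{sec:scp}.

Bian, Tao and Wu \cite{BTW} designed a safeguarded accelerated proximal ADMM for \eqref{SCP}. When $D$ has full row rank and the cap is small, their single-loop method converges to a local minimizer. The proof shows that the iteration is eventually applied to one fixed convex problem. Their image experiments use a rank-deficient $D$, for which their local optimality guarantee is unavailable. This leads to a question about the method itself. When both blocks are nonsmooth, the multipliers are not unique, and the problem remains nonconvex along the whole run, does ADMM find a local minimizer?

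Most of the theory of nonconvex ADMM addresses the weaker goal of stationarity. The standard results \cite{BN,LP,TP,WYZ} use a smooth block and a range condition to control the multipliers. Zhang and Luo \cite{ZL} handled polyhedral constraints by adding an averaging step and reducing the dual step, and Barber and Sidky \cite{BS} allowed two nonsmooth blocks under restricted strong convexity. More recently, Xie et al.\ \cite{XYL} gave a local analysis, and Atenas and Solodov \cite{AS} studied splitting methods with vanishing steps. Lin et al.\ \cite{LYCM} treated fixed-penalty ADMM with two nonsmooth blocks. Under a local error bound, they proved that every cluster point is a KKT point and obtained an $O(\epsilon^{-2})$ complexity bound. They also showed that convergence can fail under a H\"older error bound. Stationarity, however, does not exclude saddle points.

Saddle avoidance is known for several other settings. For smooth problems it follows from the stable manifold theorem \cite{Lee}, and this approach extends to splitting methods whose iteration map is smooth near the saddle \cite{HRL,LZL,LY}. The work closest to ours is that of Davis and Drusvyatskiy \cite{DD22}. Using the generic properties established in \cite{DIL}, they showed that damped proximal point, proximal gradient and proximal linear methods avoid the saddles of generic semialgebraic weakly convex problems. In their setting an active manifold again makes the iteration map locally smooth. For ADMM this mechanism breaks down. If $B$ contains a two-dimensional difference operator, for example, a stationary point can have a whole polytope of multipliers, and perturbing $a$ does not remove it. The fixed points of ADMM then form a continuum, and the iteration map need not be differentiable at its relative boundary. To our knowledge, no saddle avoidance theorem covers this situation.

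The main results are as follows. We assume throughout that $F$ and $G$ are closed and definable in an o-minimal structure.
\begin{itemize}
\item Let $a$ lie outside a null set, and let $\Theta_a$ be level-bounded. With a sufficiently large fixed penalty, the relaxed proximal ADMM converges from every initial point in a given bounded set. From almost every such point, the limit is a strict local minimizer, provided that the relaxation parameter $t\in(0,2)$ avoids a finite subset of $[1,2)$ (Theorem~\ref{thm:main}). For piecewise linear-quadratic problems, only $t=1$ has to be excluded. No error bound, rank condition or uniqueness of multipliers is assumed.
\item The value $t=1$ must be excluded in general. We construct a semialgebraic problem on which the unrelaxed ADMM accumulates only at strict saddles, for open sets of vectors $a$ and initial points and for all large penalties (Theorem~\ref{thm:neg}). The same example applies to the undamped proximal point method.
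\item For \eqref{SCP} with an arbitrary $D$ and a definable level-bounded loss, the method converges almost surely to a strict local minimizer of a slightly perturbed capped-$\ell_1$ relaxation, whatever the size of the cap. For a small cap and a polyhedral loss, the limit is a strong local minimizer of \eqref{SCP} itself (Theorem~\ref{thm:scp}).
\end{itemize}
The main new tool is Proposition~\ref{prop:diff}. For generic $a$, differences of nearby subgradients obey a linear relation to first order at every multiplier, including those at which the iteration map is not differentiable. This relation takes the place of the Jacobian in the instability argument.

The remainder of the paper has five sections. Section~\ref{sec:structure} describes the stationary points and multipliers of a generic problem. Section~\ref{sec:alg} presents the algorithm and proves the main theorem. Section~\ref{sec:neg} gives the counterexample, Section~\ref{sec:scp} treats \eqref{SCP}, and Section~\ref{sec:concl} concludes.

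\medskip\noindent\textbf{Notations} We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Further, $\|u\|_Q^2=\ip{u}{Qu}$, $\alpha_+=\max\{\alpha,0\}$, $\mathbb B(x,\delta)$ is a closed ball, and $X^\dagger$ is the pseudoinverse of $X$. The limiting subdifferential is denoted by $\partial$, and $x$ is stationary for $\theta$ if $0\in\partial\theta(x)$. The tangent space of a manifold $S$ at $z$ is $T_zS$. Null sets are sets of Lebesgue measure zero.

\section{From the composite problem to its generic local structure}\label{sec:structure}
We first rewrite \eqref{P} as the minimization of a sum of two functions and collect the facts used later. We then study the stationary points of this sum and their multipliers.

\subsection{Preliminaries}
A function is $\ell$-weakly convex if adding $\frac{\ell}{2}\|\cdot\|^2$ makes it convex. We refer to \cite{vdDM} for o-minimal structures; the reader may replace ``definable'' by ``semialgebraic'' throughout. The following assumption is in force in Sections~\ref{sec:structure} and~\ref{sec:alg}.

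\begin{assumption}\label{ass}
The functions $F:\R^s\to\R$ and $G:\R^n\to(-\infty,+\infty]$ are proper, closed, weakly convex, and definable in the same o-minimal structure. The symmetric matrix $Q$ satisfies $Q\succ0$ and $Q\succeq B^\top B$.
\end{assumption}

The matrix $Q$ will be the proximal metric of the algorithm. Write $Q-B^\top B=R^\top R$, where $R$ has full row rank and is absent if $Q=B^\top B$. Set
\[
K=\begin{pmatrix}B\\R\end{pmatrix}\in\R^{N\times n},\qquad J=\begin{pmatrix}I_s\\0\end{pmatrix}\in\R^{N\times s}.
\]
Then $K^\top K=Q$, so $K$ is injective. On $\R^N$, define $h(x)=F(J^\top x)$, and define $g$ by $g(Ku)=G(u)$ and $g=+\infty$ outside $\ran K$. Put
\begin{equation}\label{theta}
\theta=h+g,\qquad \theta_c=\theta-\ip{c}{\cdot},\qquad\text{so that}\qquad \theta_c(Ku)=\Theta_{K^\top c}(u).
\end{equation}

Fix $\ell>0$ such that $h$ and $g$ are $\ell$-weakly convex. We use the following standard facts \cite{RW}. Since $h$ is finite-valued, $\partial h$ is locally bounded and $\partial\theta=\partial h+\partial g$. For $\varphi\in\{h,g\}$, $\xi\in\partial\varphi(x)$ and $\xi'\in\partial\varphi(x')$,
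\begin{equation}\label{hypo}
\varphi(x'')\ge\varphi(x)+\ip{\xi}{x''-x}-\tfrac{\ell}{2}\|x''-x\|^2\quad\forall x'',\qquad
\ip{\xi-\xi'}{x-x'}\ge-\ell\|x-x'\|^2 .
\end{equation}
For $\gamma\ell<1$, the map $\prox_{\gamma\varphi}$ is a $(1-\gamma\ell)^{-1}$-Lipschitz gradient map, and $2\prox_{\gamma\varphi}-I$ is Lipschitz with constant $(1+\gamma\ell)/(1-\gamma\ell)$. With $\tau=1/(8\ell)$, the Moreau envelope
\begin{equation}\label{env}
q(\omega)=\min_z\Big\{\theta_c(z)+\frac1{2\tau}\|z-\omega\|^2\Big\}
\end{equation}
has the Lipschitz gradient $\nabla q(\omega)=(\omega-z)/\tau\in\partial\theta_c(z)$, where $z$ is the unique minimizer. The functions $q$ and $\theta_c$ have the same stationary points and agree at these points.

We use cell decomposition, definable choice, Sard's theorem and the formula for the dimension of fibers \cite{vdDM} without further comment. We also need Verdier stratifications.

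\begin{lemma}[Loi \cite{Loi}]\label{lem:verdier}
Let $Z\subseteq Y\subseteq\R^d$ be definable sets. There is a finite partition of $Y$ into definable $C^3$ manifolds, called strata, such that $Z$ is a union of strata and the following holds. For each stratum $S$ and each $\bar b\in S$, there is a constant $C$ such that, for every stratum $S'$,
\begin{equation}\label{verdier}
\dist(e,T_{b'}S')\le C\|b-b'\|\,\|e\|\qquad\text{for all $b\in S$ and $b'\in S'$ near $\bar b$, and all $e\in T_bS$.}
\end{equation}
\end{lemma}

We fix such stratifications of $\gph h$, of $\gph g$, and of the pair
\[
\mathcal G=\{(x,\xi,y,\zeta):\xi\in\partial h(x),\ \zeta\in\partial g(y)\},\qquad \mathcal Z=\{(x,\xi,y,\zeta)\in\mathcal G:x=y\}.
\]

\subsection{Stationary points of a generic problem}
\begin{definition}\label{def:reg}
A vector $c\in\R^N$ is called \emph{regular} if the following conditions hold on some open ball $U$ centered at $c$.
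\begin{itemize}
\item[(a)] For $v\in U$, the stationary points of $\theta_v$ are exactly the values of finitely many $C^3$ maps $\hat x_i:U\to\R^N$. These maps have disjoint images and derivatives of constant rank.
\item[(b)] There are $C^3$ maps $\hat\xi_i,\hat\zeta_i$ on $U$ with $\hat\xi_i(v)\in\partial h(\hat x_i(v))$, $\hat\zeta_i(v)\in\partial g(\hat x_i(v))$ and $\hat\xi_i(v)+\hat\zeta_i(v)=v$.
\item[(c)] For each $i$ and $\varphi\in\{h,g\}$, the points $(\hat x_i(v),\varphi(\hat x_i(v)))$, $v\in U$, lie in one stratum of $\gph\varphi$.
\item[(d)] The vector $c$ is a regular value of $\Sigma(x,\xi,y,\zeta):=\xi+\zeta$ on every stratum contained in $\mathcal Z$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:generic}
The regular vectors contain an open dense definable subset $\mathcal C$ of $\R^N$.
\end{lemma}
\begin{proof}
The map $(x,v)\mapsto x+\tau v$ is a definable bijection from $\gph\partial\theta$ onto $\R^N$, so this graph has dimension $N$. Hence $(\partial\theta)^{-1}(v)$ is finite for all $v$ outside a set of dimension less than $N$. Definable choice and cell decomposition now give (a)--(c) outside such a set, and Sard's theorem gives (d) outside another. The closure of their union still has dimension less than $N$.
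\end{proof}

For the rest of this section, fix a regular $c$ and one branch, and drop the index $i$. Write $\hat x=\hat x(c)$, let $X(v)$ be the Jacobian of $\hat x(\cdot)$ at $v$, and put $X=X(c)$. The next proposition adapts to two functions the generic properties found in \cite{DIL} and the use of Verdier's condition in \cite{BHS,DDJ}.

\begin{proposition}\label{prop:man}
The following statements hold.
\begin{itemize}
\item[(i)] The matrix $X$ is symmetric. If $X\succeq0$, then $\hat x$ is a local minimizer of $\theta_c$ with quadratic growth.
\item[(ii)] There are constants $\sigma,C>0$ and a $C^3$ manifold $\M\ni\hat x$ with $T_{\hat x}\M=\ran X$ on which $\theta_c$ is $C^2$. For $z\in\M$ near $\hat x$, the Riemannian gradient $\Gamma(z)$ of $\theta_c|_{\M}$ and the vector $v_z=c+\Gamma(z)$ satisfy
\[
C^{-1}\|z-\hat x\|\le\|\Gamma(z)\|\le C\|z-\hat x\|,\qquad
\hat x(v_z+e)=z\quad\text{if $e\perp T_z\M$ and $\|e\|\le\sigma$}.
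\]
\item[(iii)] Let $P_z$ be the orthogonal projector onto $T_z\M$. For each $L>0$ there is $C>0$ such that
\[
\|P_z(\xi-\hat\xi(v_z))\|\le C\|x-z\|,\qquad \|P_z(\zeta-\hat\zeta(v_z))\|\le C\|y-z\|
\]
whenever $z\in\M$, $x$ and $y$ are near $\hat x$, and $\xi\in\partial h(x)$ and $\zeta\in\partial g(y)$ have norm at most $L$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Applying the first inequality in \eqref{hypo} in both directions gives
\begin{equation}\label{chain}
g(\hat x(v'))-g(\hat x(v))=\ip{\hat\zeta(v)}{\hat x(v')-\hat x(v)}+O(\|v'-v\|^2),
\end{equation}
and the same holds for $h$ and $\hat\xi$. Hence $\hat x(\cdot)$ is the gradient of $v\mapsto\ip{v}{\hat x(v)}-\theta(\hat x(v))$, and $X(v)$ is symmetric. Moreover, $\nabla q(\hat x(v)+\tau(v-c))=v-c$. If $X\succeq0$, the inverse function theorem shows that $q$ is $C^2$ near $\hat x$, with $\nabla^2q(\hat x)=(X+\tau I)^{-1}\succ0$. The claim follows because $\theta_c\ge q$ with equality at $\hat x$.

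(ii) By (a), the fiber $\{v'\in U:\hat x(v')=\hat x(v)\}$ equals $U\cap\partial\theta(\hat x(v))$, so it is convex and closed in $U$. By the constant rank theorem, it is a manifold with tangent space $\ker X(v)$ at $v$. It therefore equals $U\cap(v+\ker X(v))$.

Let $\M=\{\hat x(c+w):w\in\ran X,\ \|w\|<\delta_1\}$ for a small $\delta_1$. This is a $C^3$ manifold because $X$ is injective on $\ran X$. For $v$ near $c$, the fiber through $v$ meets $c+\ran X$ near $c$. Thus $z=\hat x(v)$ lies in $\M$, and $T_z\M=\ran X(v)=(\ker X(v))^\perp$. By \eqref{chain}, $\theta_c|_{\M}$ is $C^2$ and $\Gamma(z)=P_z(v-c)$. In particular $v_z\in v+\ker X(v)$, which proves the assertion about $\hat x(v_z+e)$. For $v=c+w$ with $w\in\ran X$, we have $\Gamma(z)=w+O(\|w\|^2)$ and $z-\hat x=Xw+O(\|w\|^2)$. This gives the two-sided bound.

(iii) We treat $g$; the proof for $h$ is the same. Let $e\in T_z\M$. By (c) and \eqref{chain}, the vector $(e,\ip{\hat\zeta(v_z)}{e})$ is tangent at $(z,g(z))$ to the stratum containing $(\hat x,g(\hat x))$. By \eqref{hypo}, the vector $(\zeta,-1)$ is normal at $(y,g(y))$ to the stratum containing that point. Since $y$ and $z$ both have bounded subgradients, \eqref{hypo} also gives $|g(y)-g(z)|\le C\|y-z\|$. Now \eqref{verdier} yields $|\ip{\zeta-\hat\zeta(v_z)}{e}|\le C\|y-z\|\,\|e\|$.
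\end{proof}

\subsection{Differences of subgradients near a nonunique multiplier}
The multipliers of $\hat x$ form the nonempty compact convex set
\[
\Lambda=\partial h(\hat x)\cap(c-\partial g(\hat x)).
\]
The next result holds at every point of $\Lambda$, including its relative boundary.

\begin{proposition}\label{prop:diff}
There is a constant $C_0$ with the following property. For each $\xi^\circ\in\Lambda$, there is a matrix $\Xi$ with $\|\Xi\|\le C_0$ such that, for every $\varepsilon>0$, the difference $(\Delta x,\Delta\xi,\Delta y,\Delta\zeta)$ of any two points of $\mathcal G$ sufficiently close to $b^\circ=(\hat x,\xi^\circ,\hat x,c-\xi^\circ)$ satisfies
\begin{equation}\label{diff}
\begin{aligned}
\|X\Delta\xi-\Xi^\top\Delta x\|&\le\varepsilon(\|\Delta x\|+\|\Delta\xi\|),\\
\|X\Delta\zeta-(I-\Xi^\top)\Delta y\|&\le\varepsilon(\|\Delta y\|+\|\Delta\zeta\|).
\end{aligned}
\end{equation}
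\end{proposition}

\begin{proof}
Let $S\subseteq\mathcal Z$ be the stratum containing $b^\circ$. By (d), there is a linear map $L:\R^N\to T_{b^\circ}S$ with $\Sigma L=I$. We first show that $L$ can be chosen with norm bounded independently of $\xi^\circ$. Let $b'$ correspond to a nearby multiplier and lie in the stratum $S'$. Let $L'$ be $L$ followed by the orthogonal projection onto $T_{b'}S'$. By \eqref{verdier}, $L'\to L$ as $b'\to b^\circ$. Hence $L'(\Sigma L')^{-1}$ is a right inverse at $b'$ of norm at most $2\|L\|$. Compactness of $\Lambda$ gives the uniform bound.

Near $b^\circ$, the points of $\mathcal Z$ satisfy $x=y=\hat x(\xi+\zeta)$. Differentiating this identity along $S$ shows that
\[
Lw=(Xw,\ \Xi w,\ Xw,\ (I-\Xi)w)
\]
for a matrix $\Xi$ with $\|\Xi\|\le\|L\|$.

Consider the skew-symmetric form
\[
[(x,\xi,y,\zeta),(x',\xi',y',\zeta')]=\ip{\xi}{x'}-\ip{x}{\xi'}+\ip{\zeta}{y'}-\ip{y}{\zeta'}.
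\]
The linear map $(x,\xi,y,\zeta)\mapsto(x+\tau\xi,y+\tau\zeta)$ sends $\mathcal G$ bijectively onto $\R^{2N}$. Its inverse $\Psi$ is Lipschitz, with $x$- and $y$-components $\prox_{\tau h}$ and $\prox_{\tau g}$. For almost every $p\in\R^{2N}$, the map $\Psi$ is differentiable at $p$ and $\Psi(p)$ lies in a stratum $S'$ of dimension $2N$. At such a point, $T_{\Psi(p)}S'=\ran\Psi'(p)$. Proximal maps are gradient maps, so their Jacobians are symmetric. Consequently, $[\cdot,\cdot]$ vanishes on $T_{\Psi(p)}S'$.

By \eqref{verdier}, $Lw$ lies within $C\|\Psi(p)-b^\circ\|\,\|w\|$ of this tangent space. Therefore the Lipschitz function $p\mapsto[\Psi(p),Lw]$ has, at almost every $p$ near $\Psi^{-1}(b^\circ)$, a gradient of norm $O(\|\Psi(p)-b^\circ\|\,\|w\|)$. Its Lipschitz constant on a small ball around $\Psi^{-1}(b^\circ)$ is thus an arbitrarily small multiple of $\|w\|$. This means that
\[
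\big|\ip{X\Delta\xi-\Xi^\top\Delta x+X\Delta\zeta-(I-\Xi^\top)\Delta y}{w}\big|\le\varepsilon\|(\Delta x,\Delta\xi,\Delta y,\Delta\zeta)\|\,\|w\|\qquad\forall w.
\]
Since $\mathcal G=\gph\partial h\times\gph\partial g$, we may vary one factor at a time, which gives \eqref{diff}.
\end{proof}

\section{A relaxed proximal ADMM}\label{sec:alg}
We apply ADMM to \eqref{P} with the splitting $p=Bu$ and the multiplier $\eta$, and obtain Algorithm~\ref{alg}. If $B$ is injective and $Q=B^\top B$, it is the relaxed ADMM of \cite{EB}, and $t=1$ gives the classical method. If $Q$ is a multiple of the identity, it needs only the proximal maps of $F$ and $G$. In this form, it is the basic step on which the accelerated methods of \cite{BTW,SYZZ} are built. The subproblems are strongly convex for large $\rho$.

\begin{algorithm}[htbp]
\caption{Relaxed proximal ADMM}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} a penalty $\rho>0$, a relaxation parameter $t\in(0,2)$, and $(u^0,\eta^0)\in\R^n\times\R^s$.
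\For{$k=0,1,\dots$}
\State \textbf{Step 1.} $\bar p^k=\prox_{F/\rho}(Bu^k+\eta^k/\rho)$ and $\bar\eta^k=\eta^k+\rho(Bu^k-\bar p^k)$.
\State \textbf{Step 2.} $\bar u^k=\argmin_u\big\{G(u)-\ip{a}{u}+\ip{2\bar\eta^k-\eta^k}{Bu}+\frac{\rho}{2}\|u-u^k\|_Q^2\big\}$.
\State \textbf{Step 3.} $(u^{k+1},\eta^{k+1})=(1-t)(u^k,\eta^k)+t(\bar u^k,\bar\eta^k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Put $\gamma=1/\rho$ and choose $c$ with $K^\top c=a$. Define the Douglas--Rachford map $\mathcal T$ by
\begin{equation}\label{DR}
x=\prox_{\gamma h}(\omega),\qquad y=\prox_{\gamma g}(2x-\omega+\gamma c),\qquad \omega^+=\mathcal T\omega=\omega+t(y-x).
\end{equation}
The optimality conditions provide $\xi\in\partial h(x)$ and $\zeta\in\partial g(y)$ such that
\begin{equation}\label{rel}
\omega=x+\gamma\xi,\qquad r:=x-y=\gamma(\xi+\zeta-c),\qquad \omega^+=\omega-tr.
\end{equation}
The fixed points of $\mathcal T$ are the points $\hat x+\gamma\xi^\circ$, where $\hat x$ is stationary for $\theta_c$ and $\xi^\circ$ is one of its multipliers. We can also write
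\begin{equation}\label{refl}
\mathcal T=(1-\tfrac t2)I+\tfrac t2\,\mathcal R_g\circ\mathcal R_h,\qquad \mathcal R_h=2\prox_{\gamma h}-I,\quad \mathcal R_g=2\prox_{\gamma g}(\cdot+\gamma c)-I.
\end{equation}
In particular, $\mathcal T$ is $3$-Lipschitz for small $\gamma$. The following equivalence is well known in the convex case \cite{EB,OV}.

\begin{lemma}\label{lem:equiv}
The sequence $\omega^k=Ku^k+\gamma J\eta^k$ satisfies $\omega^{k+1}=\mathcal T\omega^k$, with $y^k=K\bar u^k$ and $\xi^k=J\bar\eta^k$.
\end{lemma}
\begin{proof}
Step 1 gives $\prox_{\gamma h}(\omega^k)=\omega^k-\gamma J\bar\eta^k$. Hence $2x^k-\omega^k=Ku^k-\gamma J(2\bar\eta^k-\eta^k)$. Since $K^\top K=Q$ and $J^\top K=B$, the problem defining $y^k$ becomes Step 2 under the substitution $y=Ku$. Finally, $K\bar u^k+\gamma J\bar\eta^k=\omega^k+y^k-x^k$, and Step 3 gives the claim.
\end{proof}

In the lemmas below, $t\in(0,2)$ and a regular $c$ are fixed. The letters $C$ and $\alpha$ denote positive constants that may change from line to line and do not depend on $\gamma$ or $k$. We begin with an inequality that will be used with several reference points.

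\begin{lemma}\label{lem:basic}
Let $\xi_z\in\partial h(z)$, $\zeta_z\in\partial g(z)$, $v=\xi_z+\zeta_z$ and $\bar\xi\in\R^N$. Then
\begin{equation}\label{basic}
\begin{aligned}
\|\omega^+-z-\gamma\bar\xi\|^2\le{}&\|\omega-z-\gamma\bar\xi\|^2-t(2-t)\|r\|^2-2t\gamma\ip{v-c}{y-z}\\
&-2t\gamma\ip{\xi_z-\bar\xi}{r}+2t\gamma\ell\big(\|x-z\|^2+\|y-z\|^2\big).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{rel},
\[
\ip{\omega-z-\gamma\bar\xi}{r}=\|r\|^2+\gamma\big(\ip{\xi}{x-z}+\ip{\zeta-c}{y-z}-\ip{\bar\xi}{r}\big).
\]
Use \eqref{hypo} to replace $\xi$ and $\zeta$ by $\xi_z$ and $\zeta_z$, and expand $\|\omega-tr-z-\gamma\bar\xi\|^2$.
\end{proof}

The next lemma confines each orbit to a neighborhood of one stationary point. As in the analysis of subgradient methods in \cite{DD19}, the Moreau envelope serves as an approximate Lyapunov function.

\begin{lemma}\label{lem:trap}
Suppose that $\theta_c$ is level-bounded. Let $W\subset\R^N$ be bounded and let $\delta>0$. For all sufficiently small $\gamma$, the following hold.
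\begin{itemize}
\item[(i)] Every orbit of $\mathcal T$ starting in $W$ eventually stays in $\mathbb B(\hat x,\delta)$ for some stationary point $\hat x$.
\item[(ii)] Every local minimizer $\hat x$ has a neighborhood, independent of $\gamma$, whose orbits stay in $\mathbb B(\hat x,\delta)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\hat x_i=\hat x_i(c)$ and $q_i=q(\hat x_i)$, and decrease $\delta$ so that the balls $\mathbb B(\hat x_i,\delta)$ are disjoint. The envelope $q$ is level-bounded. Let $\Omega$ be a sublevel set of $q$ that contains $W$ and whose level exceeds $1+\max_iq_i$.

For $\omega\in\Omega$, apply \eqref{basic} with $\bar\xi=0$, $z=\prox_{\tau\theta_c}(\omega)$ and $v=c+\nabla q(\omega)$. The vectors $\xi$, $\xi_z$ and $\nabla q(\omega)$ are bounded uniformly in $\omega\in\Omega$ and small $\gamma$. Also $x-z=\tau\nabla q(\omega)-\gamma\xi$ and $y-z=x-z-r$. Since $4\ell\tau=1/2$,
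\[
\ip{v-c}{y-z}+\ip{\xi_z}{r}-\ell\|x-z\|^2-\ell\|y-z\|^2\ge\tfrac\tau2\|\nabla q(\omega)\|^2-C(\gamma+\|r\|)-4\ell\|r\|^2 .
\]
Using $q(\omega^+)\le\theta_c(z)+\|\omega^+-z\|^2/(2\tau)$ and Young's inequality, we obtain
\begin{equation}\label{approx}
q(\omega^+)\le q(\omega)-2\alpha_1\gamma\|\nabla q(\omega)\|^2-\alpha_1\|\omega^+-\omega\|^2+C_1\gamma^2
\end{equation}
with constants $\alpha_1,C_1>0$.

Call $\omega\in\Omega$ \emph{central} if $\alpha_1\|\nabla q(\omega)\|^2\le C_1\gamma$. If $\omega$ is not central, then
\begin{equation}\label{drop}
q(\omega)-q(\omega^+)\ge\alpha_1\gamma\|\nabla q(\omega)\|^2+\alpha_1\|\omega^+-\omega\|^2\ge2\alpha_1\sqrt\gamma\,\|\nabla q(\omega)\|\,\|\omega^+-\omega\| ,
\end{equation}
and the decrease is at least $C_1\gamma^2$. If $\omega$ is central, then $z=\hat x_i(c+\nabla q(\omega))$ for some $i$, by Definition~\ref{def:reg}(a). In this case,
\begin{equation}\label{central}
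\|\omega-\hat x_i\|+\|\omega^+-\hat x_i\|\le C\sqrt\gamma,\qquad |q(\omega)-q_i|\le C\gamma,\qquad q(\omega^+)\le q_i+C\gamma .
\end{equation}
Here the bound on $\omega^+$ holds because $\mathcal T$ is $3$-Lipschitz and has a fixed point within $O(\gamma)$ of $\hat x_i$. It follows that $\Omega$ is invariant and that every orbit in $\Omega$ is central infinitely often.

Consider two consecutive central iterates, near $\hat x_i$ and $\hat x_j$. Suppose that the orbit leaves $\mathbb B(\hat x_i,\delta)$ on its way from the first to the second; this must happen if $j\ne i$. Either some noncentral step has length at least $\delta/4$, or the steps starting in the shell $\{\delta/4\le\|\omega-\hat x_i\|\le\delta\}$ have total length at least $\delta/2$. On this shell, $\|\nabla q\|$ is bounded away from zero. In both cases, \eqref{drop} gives a decrease of at least $\alpha\sqrt\gamma$. By \eqref{central}, $q_j\le q_i+C\gamma-\alpha\sqrt\gamma<q_i$. This can occur only finitely often, which proves (i).

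A local minimizer $\hat x_i$ of $\theta_c$ is a local minimizer of $q$. It is strict because it is an isolated stationary point. Decrease $\delta$ so that $q>q_i$ on $\mathbb B(\hat x_i,\delta)\setminus\{\hat x_i\}$, and choose $\bar q>q_i$ below the minimum of $q$ on the shell. Suppose that $\|\omega-\hat x_i\|<\delta/4$ and $q(\omega)<\bar q$. Then $\|\omega^+-\hat x_i\|\le\delta$ by the Lipschitz bound, and $q(\omega^+)<\bar q$ by \eqref{drop} and \eqref{central}. Hence $\|\omega^+-\hat x_i\|<\delta/4$, which proves (ii).
\end{proof}

We next show that a confined orbit converges, whether or not the stationary point is a minimizer.

\begin{proposition}\label{prop:conv}
For every stationary point $\hat x$ there is $\delta>0$ such that the following holds for all sufficiently small $\gamma$. Any orbit that stays in $\mathbb B(\hat x,\delta)$ converges to a point of $\hat x+\gamma\Lambda$ and satisfies $\sum_k(\|y^k-\hat x\|^2+\|r^k\|^2)<\infty$.
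\end{proposition}

\begin{proof}
Replacing $(h,g,\omega)$ by $(h-\ip{\hat\xi(c)}{\cdot},\,g+\ip{\hat\xi(c)}{\cdot},\,\omega-\gamma\hat\xi(c))$ leaves $x$ and $y$ unchanged. We may therefore assume that $\hat\xi(c)=0$, and by translation that $\hat x=0$. Let $P^\perp$ be the orthogonal projector onto $\ker X$. Let $\pi$ be the nearest point projection onto $\M$, which is $C^2$ near $0$, and write $z=\pi(\omega)$ and $z^+=\pi(\omega^+)$. The constants below are valid for all small $\delta$ and $\gamma$.

\emph{Step 1: the orbit approaches $\M$.} Let $\varrho=\|\omega-z\|$. Put $v=v_z+\sigma(\omega-z)/\varrho$, or $v=v_z$ if $\varrho=0$. Proposition~\ref{prop:man}(ii) gives $\hat x(v)=z$. Since $\Gamma(z)\perp\omega-z$, we have $\ip{v-c}{y-z}\ge\sigma\varrho-C(\gamma+\|r\|)$. Apply \eqref{basic} with $\xi_z=\hat\xi(v)$ and $\bar\xi=0$. As $\varrho$ is small, the result is
\[
(\varrho^+)^2\le\|\omega^+-z\|^2\le\varrho^2-t\gamma\sigma\varrho-\tfrac12t(2-t)\|r\|^2+C\gamma^2 .
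\]
Thus $\varrho^2$ drops by a fixed amount as long as $\varrho$ exceeds a suitable multiple of $\gamma$, and it never rises by more than $C\gamma^2$. After finitely many iterations we have $\varrho\le C\gamma$, and the same inequality then gives $\|r\|\le C\gamma$. By \eqref{rel}, $\zeta$ is bounded independently of $\gamma$. From now on we consider only these later iterations.

\emph{Step 2: motion along $\M$.} Put $d=\|x-z\|+\|r\|$. By Proposition~\ref{prop:man}(iii),
\begin{equation}\label{tang}
\|P_zr-\gamma\Gamma(z)\|\le C\gamma d,\qquad \|P_z\xi\|\le C(d+\|z\|).
\end{equation}
We have $P_z(x-z)=-\gamma P_z\xi$. Smoothness of $\M$ gives $\|I-P_z-P^\perp\|\le C\|z\|$ and $\|P^\perp z\|\le C\|z\|^2$. Splitting $x-z$ into its tangential and normal parts and absorbing the small multiples of $d$, we find
\begin{equation}\label{dest}
d\le C\big(\|P^\perp y\|+\|r\|+(\gamma+\delta)\|z\|\big).
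\end{equation}
The map $\pi$ is constant along normal segments, so $\pi'(\omega)=\pi'(\omega)P_z$. Also $\pi'(\omega)=P_z+O(\gamma)$ by Step 1. Taylor's formula, \eqref{tang} and $\|r\|^2\le C\gamma d$ give
\[
z^+-z=-t\gamma\big(\Gamma(z)+O(d+\gamma\|z\|)\big).
\]
Expanding $\theta_c\circ\pi$ at $z$ and using $\|\Gamma(z)\|\ge C^{-1}\|z\|$, we get $\theta_c(z^+)\le\theta_c(z)-\alpha\gamma\|z\|^2+C\gamma d^2$. Together with \eqref{dest} and $\|y\|\le\|z\|+d$, this yields
\begin{equation}\label{T}
\gamma\|y\|^2\le C_2\big(\theta_c(z)-\theta_c(z^+)\big)+C_3\gamma\big(\|P^\perp y\|^2+\|r\|^2\big).
\end{equation}

\emph{Step 3: motion across $\M$.} Fix $\kappa=(6t\ell+1)C_3/t$. Decrease $\delta$ and $\gamma$ so that $\kappa\|y\|\le\sigma$. For $v=c+\kappa P^\perp y$, we then have $\hat x(v)=0$ and $\|\hat\xi(v)\|\le C\kappa\|P^\perp y\|$. Apply \eqref{basic} at the reference point $0$, with the subgradients $\hat\xi(v)$ and $\hat\zeta(v)$ and with $\bar\xi=0$. For small $\gamma$, Young's inequality gives
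\[
\|\omega^+\|^2\le\|\omega\|^2-\tfrac12t(2-t)\|r\|^2-t\gamma\kappa\|P^\perp y\|^2+6t\ell\gamma\|y\|^2 .
\]
Add $6t\ell+1$ times \eqref{T}. The function $V(\omega)=\|\omega\|^2+(6t\ell+1)C_2\,\theta_c(\pi(\omega))$ is bounded near $0$ and satisfies
\[
V(\omega^+)\le V(\omega)-\gamma\|y\|^2-\tfrac14t(2-t)\|r\|^2 .
\]
This proves the summability. In particular, $x^k\to\hat x$ and $r^k\to0$, so the orbit has a cluster point $\omega^\circ=\hat x+\gamma\xi^\circ$ with $\xi^\circ\in\Lambda$. Apply \eqref{basic} at $\hat x$ with $v=c$ and $\xi_z=\bar\xi=\xi^\circ$. It shows that the increments of $\|\omega^k-\omega^\circ\|^2$ are bounded above by a summable sequence. Hence $\omega^k\to\omega^\circ$.
\end{proof}

We now turn to saddle points. In place of the stable manifold theorem, we use an indefinite quadratic form that increases along the difference of two orbits. Such forms are a classical device in hyperbolic dynamics \cite{Lew}.

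\begin{proposition}\label{prop:unstable}
Let $\hat x$ be a stationary point whose matrix $X$ has a negative eigenvalue. For all sufficiently small $\gamma$, every $\omega^\circ\in\hat x+\gamma\Lambda$ is the center of a closed ball $\mathbb B$ of positive radius such that $\{\omega:\mathcal T^k\omega\in\mathbb B\ \text{for all }k\ge0\}$ is a null set.
\end{proposition}

\begin{proof}
Let $H=X^\dagger$, let $P^\perp$ be the orthogonal projector onto $\ker X$, and let $P=I-P^\perp$. For two points of $\mathbb B$, use $\Delta$ to denote the differences of the quantities in \eqref{rel}. For fixed $\gamma$, these quantities are Lipschitz functions of $\omega$. We write $o(\|\Delta\omega\|^j)$ for a term bounded by $\varepsilon\|\Delta\omega\|^j$, where $\varepsilon\to0$ as the radius of $\mathbb B$ tends to zero with $\gamma$ fixed. All other constants depend only on $X$, $C_0$, $\ell$ and $t$. In particular, they do not depend on $\omega^\circ$.

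By Proposition~\ref{prop:diff} and \eqref{rel},
\[
X\Delta r=\gamma\big(\Delta x-(I-\Xi^\top)\Delta r\big)+o(\|\Delta\omega\|),\qquad
X\Delta\omega=X\Delta x+\gamma\Xi^\top\Delta x+o(\|\Delta\omega\|).
\]
Multiply the first relation by $P^\perp$ and by $H$, and multiply the second by $H^2$. This gives
\begin{align}
\|\Delta x\|^2&\le C_4\big(\|H\Delta x\|^2+\|\Delta r\|^2\big)+o(\|\Delta\omega\|^2),\label{u1}\\
P\Delta r&=\gamma H\Delta x+O(\gamma\|\Delta r\|)+o(\|\Delta\omega\|),\label{u2}\\
H\Delta\omega&=H\Delta x+O(\gamma\|\Delta x\|)+o(\|\Delta\omega\|).\label{u3}
\end{align}
Since $\Delta\omega^+=\Delta\omega-t\Delta r$, relations \eqref{u2} and \eqref{u3} imply
\begin{equation}\label{u4}
\begin{aligned}
&\ip{H\Delta\omega}{\Delta\omega}-\ip{H\Delta\omega^+}{\Delta\omega^+}
=2t\ip{H\Delta\omega}{P\Delta r}-t^2\ip{HP\Delta r}{P\Delta r}\\
&\qquad\ge2t\gamma\|H\Delta x\|^2-C\gamma\|\Delta x\|\,\|\Delta r\|-C\gamma^2\big(\|\Delta x\|^2+\|\Delta r\|^2\big)-o(\|\Delta\omega\|^2).
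\end{aligned}
\end{equation}
Next, \eqref{rel} gives $\ip{\Delta\omega}{\Delta r}=\|\Delta r\|^2+\gamma\ip{\Delta\xi}{\Delta x}+\gamma\ip{\Delta\zeta}{\Delta y}$. By \eqref{hypo},
\begin{equation}\label{u5}
\|\Delta\omega\|^2-\|\Delta\omega^+\|^2\ge t(2-t)\|\Delta r\|^2-2t\gamma\ell\big(3\|\Delta x\|^2+2\|\Delta r\|^2\big).
\end{equation}

Let $e$ be an eigenvector of $X$ with a negative eigenvalue. Fix $0<\mu\le1/(6\ell C_4)$ so small that the form
\[
\mathcal Q(w)=-\ip{Hw}{w}-\mu\|w\|^2
\]
satisfies $\mathcal Q(e)>0$. Add $\mu$ times \eqref{u5} to \eqref{u4}, and use \eqref{u1} and Young's inequality. For small $\gamma$, the term $\mu t(2-t)\|\Delta r\|^2$ absorbs all other multiples of $\|\Delta r\|^2$, and we obtain
\begin{equation}\label{u6}
\mathcal Q(\Delta\omega^+)\ge\mathcal Q(\Delta\omega)+\frac{t\gamma}{2C_4}\|\Delta x\|^2-o(\|\Delta\omega\|^2).
\end{equation}

Fix such a $\gamma$, and suppose that $\mathcal Q(\Delta\omega)>0$. Then $\mu\|\Delta\omega\|<\|H\Delta\omega\|$, so \eqref{u3} gives $\|\Delta x\|\ge\alpha\|\Delta\omega\|$ if $\mathbb B$ is small. After shrinking $\mathbb B$ once more, \eqref{u6} yields $\mathcal Q(\Delta\omega^+)\ge(1+\alpha\gamma)\mathcal Q(\Delta\omega)$. Two orbits that stay in $\mathbb B$ forever must therefore satisfy $\mathcal Q(\Delta\omega)\le0$. Thus the set in the statement meets each line parallel to $e$ in at most one point. It is closed, so it is null by Fubini's theorem.
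\end{proof}

It remains to pull these null sets back to the initial point. This is the only step that restricts $t$. Generic step sizes have been used for the same purpose for gradient descent; see, for example, \cite{MB}.

\begin{lemma}\label{lem:null}
There is a finite set $\mathcal E\subset[1,2)$, depending on $c$, with the following property. For each $t\in(0,2)\setminus\mathcal E$ and all sufficiently small $\gamma$, preimages of null sets under $\mathcal T$ are null. If $F$ and $G$ are piecewise linear-quadratic, one can take $\mathcal E=\{1\}$.
\end{lemma}

\begin{proof}
The definable map $\mathcal T$ is $C^1$ on an open set of full measure. By the inverse function theorem, it suffices to show that its Jacobian is nonsingular almost everywhere. For $t<1$ this follows from \eqref{refl}, because $1-t/2>t/2$ and the Lipschitz constant of $\mathcal R_g\circ\mathcal R_h$ is $1+O(\gamma)$.

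For the other values of $t$, consider the definable set of triples $(\omega,\gamma,t)$ such that $\mathcal R_g\circ\mathcal R_h$ is differentiable at $\omega$ and $\det\mathcal T'(\omega)=0$. For fixed $(\omega,\gamma)$, the determinant is a polynomial in $t$ that equals $1$ at $t=0$. The set therefore has dimension at most $N+1$. Hence only finitely many $t\in[1,2)$ have a fiber of dimension $N+1$, and we let $\mathcal E$ consist of them. For any other $t$, only finitely many $\gamma$ have a fiber of dimension $N$. All sufficiently small $\gamma$ avoid these values.

In the piecewise linear-quadratic case, $\gph\partial h$ and $\gph\partial g$ are finite unions of $N$-dimensional polyhedra \cite[Proposition~12.30]{RW}. By symmetry of the Jacobians of proximal maps, each polyhedron is parallel to a subspace $\{(x,Sx+w):x\in E,\ w\perp E\}$, where $E$ is a subspace and $S:E\to E$ is symmetric. The corresponding affine piece of $\mathcal R_h$ or $\mathcal R_g$ has linear part $2P_E-I+O(\gamma)$, where $P_E$ is the projector onto $E$. Thus each affine piece of $\mathcal R_g\circ\mathcal R_h$ has a linear part within $O(\gamma)$ of an orthogonal matrix. By \eqref{refl}, the smallest singular value of $\mathcal T'$ is at least $|1-t|-O(\gamma)$.
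\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, there is an open set $\mathcal A\subseteq\R^n$ with null complement that has the following property. Let $a\in\mathcal A$ and suppose that $\Theta_a$ is level-bounded. Then there is a finite set $\mathcal E\subset[1,2)$ such that, for every $t\in(0,2)$, every bounded set $\mathcal W\subset\R^n\times\R^s$ and all sufficiently large $\rho$, Algorithm~\ref{alg} satisfies the following.
\begin{itemize}
\item[(i)] From every initial point in $\mathcal W$, the sequences $(u^k,\eta^k)$ and $(\bar u^k,\bar\eta^k)$ converge to a common limit $(\hat u,\hat\eta)$, and
\[
\hat\eta\in\partial F(B\hat u),\qquad a-B^\top\hat\eta\in\partial G(\hat u),\qquad \sum_k\|\bar u^k-\hat u\|^2<\infty .
\]
\item[(ii)] If $t\notin\mathcal E$, then for almost every initial point in $\mathcal W$, the limit $\hat u$ is a local minimizer of $\Theta_a$ with quadratic growth.
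\item[(iii)] Every local minimizer of $\Theta_a$ has a neighborhood, independent of $\rho$, such that $u^k$ converges to this minimizer whenever $(u^0,\eta^0)\in\mathcal W$ and $u^0$ lies in the neighborhood.
\end{itemize}
If $F$ and $G$ are piecewise linear-quadratic, one can take $\mathcal E=\{1\}$.
\end{theorem}

\begin{proof}
Let $\mathcal A=K^\top\mathcal C$, with $\mathcal C$ from Lemma~\ref{lem:generic}. Since $K^\top$ is surjective, $\mathcal A$ is open, dense and definable, so its complement is null. Choose $c\in\mathcal C$ with $K^\top c=a$. By \eqref{theta}, $\theta_c$ is level-bounded, and $K$ identifies the local minimizers of $\Theta_a$ with those of $\theta_c$. The linear map $(u^0,\eta^0)\mapsto\omega^0$ of Lemma~\ref{lem:equiv} is surjective because $R$ has full row rank. It sends $\mathcal W$ into a bounded set that does not depend on $\gamma\le1$.

There are finitely many stationary points, so one value of $\delta$ works for all of them in Proposition~\ref{prop:conv}. Together with Lemma~\ref{lem:trap}(i), this shows that $\omega^k$ converges to a fixed point. Hence $(\bar u^k,\bar\eta^k)$ converges to a limit with the properties in (i). Since $|1-t|<1$, Step 3 of the algorithm shows that $(u^k,\eta^k)$ has the same limit. Part (iii) follows in the same way from Lemma~\ref{lem:trap}(ii).

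To prove (ii), suppose that the stationary point $\hat x$ is not a local minimizer with quadratic growth. By Proposition~\ref{prop:man}(i), its matrix $X$ has a negative eigenvalue. Cover the compact set $\hat x+\gamma\Lambda$ by the interiors of finitely many balls from Proposition~\ref{prop:unstable}. An orbit that converges to a point of this set eventually stays in one of the balls, and so it enters the corresponding null set. By Lemma~\ref{lem:null}, the initial points of all such orbits lie in a countable union of null sets. The preimage of this union under a surjective linear map is again null.
\end{proof}

\begin{remark}\label{rem:scope}
Some vectors $a$ must be excluded. Take $B=Q=1$, $G=0$, $a=0$ and $F(u)=u|u|/2+(-u-1)_+^2$. Every orbit with $\omega^0>0$ converges to the inflection point $0$. We also stress that the threshold for $\rho$ depends on the problem, on $t$ and on $\mathcal W$, and that the proof does not make it explicit. Nor does the theorem bound the time spent near a saddle.
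\end{remark}

\section{Failure of the unrelaxed method}\label{sec:neg}
For $t=1$, a kink of the objective can collapse an open set of initial points onto a set of lower dimension. One might expect a generic $a$ to keep this set away from the stable manifolds of saddles. The next theorem shows that this need not happen. By a \emph{strict saddle} we mean a stationary point near which the objective is smooth and at which its Hessian has a negative eigenvalue.

\begin{theorem}\label{thm:neg}
Let $n=s=7$, $B=Q=I$, $G=0$ and $t=1$. There are a weakly convex semialgebraic function $F:\R^7\to\R$, nonempty open sets $\mathcal U\subset\R^7$ and $\mathcal W\subset\R^{14}$, and $\rho_0>0$ with the following property. For all $a\in\mathcal U$, $(u^0,\eta^0)\in\mathcal W$ and $\rho\ge\rho_0$, the function $\Theta_a$ is level-bounded, the sequence $u^k$ is bounded, and every cluster point of $u^k$ is a strict saddle of $\Theta_a$.
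\end{theorem}

\begin{proof}
Here $c=a$, and \eqref{DR} gives $\omega^{k+1}=x^k+\gamma a$. Therefore $x^{k+1}=\prox_{\gamma\Theta_a}(x^k)$, and $u^{k+1}=y^k=2x^k-x^{k-1}$ for $k\ge1$. Also $x^0=u^0+O(\gamma)$ on bounded sets of initial points. If $\Theta_a$ is level-bounded, this proximal point sequence is bounded, its steps tend to zero, and its cluster points are stationary. It suffices to locate these cluster points.

We write $x=(Y,\vartheta)\in\R^{3\times2}\times\R$ and $a=(Z,a_0)$. The function $F$ will be invariant under left multiplication of $Y$ by orthogonal matrices. Every $Z$ of rank two leaves one of these symmetries intact, namely the reflection in the plane $\ran Z$.

\emph{Step 1: an auxiliary equation.} Let $M_*=\diag(-10,5)$. We claim that there are $T>0$ and a $C^2$ piecewise polynomial map $S$ from $\R$ to the symmetric $2\times2$ matrices, supported in $[0,T]$, such that the solution of
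\begin{equation}\label{ode}
\dot M=I+M(I-S(\vartheta)),\qquad M(0)=0,
\end{equation}
satisfies $\|M(T)-M_*\|<1/2$. The value $M(T)$ depends continuously on $S\in L^1$, so it is enough to find a piecewise constant $S$.

Taking $S=I$ for a unit of time replaces $M$ by $M+I$. For $P\succ0$, taking $S=I-\epsilon^{-1}\log P$ for time $\epsilon$ replaces $M$ by $MP+O(\epsilon)$. Finite products of positive definite $2\times2$ matrices form a group. The polar decomposition of a product of two noncommuting factors contains a nontrivial rotation. By continuity, the group contains all small rotations, and hence all matrices of positive determinant. We can thus follow the sequence
\[
0\ \to\ I\ \to\ \diag(-2,-\tfrac12)\ \to\ \diag(-1,\tfrac12)\ \to\ M_*
\]
with arbitrary accuracy, which proves the claim.

\emph{Step 2: the function.} Let $\chi$ be a compactly supported $C^2$ piecewise polynomial that equals $1$ on $[0,1]$. Define
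\[
F(Y,\vartheta)=-\vartheta+\tfrac12(\vartheta-T)_+^2+(-\vartheta)_+\|Y\|_F+\tfrac14\|Y^\top Y\|_F^2-\tfrac12\|Y\|_F^2+\tfrac12\chi(\|Y\|_F^2)\ip{Y^\top Y}{S(\vartheta)}.
\]
The third term is weakly convex, since adding $\frac12(\vartheta^2+\|Y\|_F^2)$ turns it into $\frac12((-\vartheta)_++\|Y\|_F)^2+\frac12\vartheta_+^2$. Each of the other terms is convex or has a bounded Hessian. Thus $F$ is weakly convex and semialgebraic, and $\Theta_a$ is level-bounded whenever $|a_0|<1$.

\emph{Step 3: the limiting flow.} Let $Z_0$ consist of the first two columns of $I_3$. Consider the subgradient flow of $\Theta_a$ for $a=(\varepsilon Z_0,0)$, started at $(0,-1)$. It satisfies $Y=0$ and $\dot\vartheta=1$ until $\vartheta=-\sqrt2\varepsilon$. It reaches $\vartheta=0$ after a further time $O(\varepsilon)$, with $Y=O(\varepsilon^2)$. For $0<\vartheta\le T$, it obeys
\[
\dot Y=\varepsilon Z_0+Y(I-S(\vartheta))+O(\|Y\|^3),\qquad \dot\vartheta=1+O(\|Y\|^2).
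\]
Comparing with \eqref{ode}, we can fix $\varepsilon\in(0,1/100)$ such that, at some finite time, $\vartheta>T$ and $\|Y-\varepsilon Z_0M_*\|<\varepsilon$.

As $\gamma\to0$, the proximal point iterates converge to the flow uniformly on bounded time intervals \cite{CL}. On such intervals they are Lipschitz in $(x^0,a)$ uniformly in $\gamma$, because each step is $(1-\gamma\ell)^{-1}$-Lipschitz. Consequently, the following hold for all $a$ near $(\varepsilon Z_0,0)$, all $x^0$ near $(0,-1)$ and all small $\gamma$.
\begin{itemize}
\item The singular values of $Z$ lie in $(0.9\varepsilon,1.1\varepsilon)$, and $\|Y^0\|_F<1/32$.
\item If $k\gamma\le1/4$, then $\vartheta^k\le-1/2$ and $\|Y^k\|_F\le1/8$.
\item For some $k_1$, we have $\vartheta^{k_1}>T$ and $\|Y^{k_1}-ZM_*\|<\varepsilon$.
\end{itemize}

\emph{Step 4: collapse onto a plane.} Suppose that $(k+1)\gamma\le1/4$ and $Y^{k+1}\ne0$. Taking the inner product of the optimality condition with $Y^{k+1}/\|Y^{k+1}\|_F$ gives
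\[
(1-\gamma)\|Y^{k+1}\|_F+\gamma/2\le\|Y^k\|_F+\gamma\|Z\|_F ,
\]
and hence $\|Y^{k+1}\|_F\le\|Y^k\|_F-\gamma/4$. Thus $Y^{k_0}=0$ for some $k_0$ with $k_0\gamma\le1/4$. The reflection in $\ran Z$ preserves $\Theta_a$, so it commutes with the single-valued proximal map. It follows that $Y^k=ZM^k$ with $M^k\in\R^{2\times2}$ for all $k\ge k_0$. At $k=k_1$ we have $\|M^k-M_*\|<2$, and
\begin{equation}\label{inv}
\vartheta^k>T,\qquad \det M^k<0,\qquad \sigma_{\min}(Y^k)\ge2\|Z\| .
\end{equation}

\emph{Step 5: the cluster points.} We show that \eqref{inv} persists. If it holds at $k$, then $\vartheta^{k+1}$ is a convex combination of $\vartheta^k$ and $T+1+a_0$, and
\begin{equation}\label{last}
Y^{k+1}\big((1-\gamma)I+\gamma(Y^{k+1})^\top Y^{k+1}\big)=Y^k+\gamma Z .
\end{equation}
The increasing function $\varsigma\mapsto\varsigma(1-\gamma+\gamma\varsigma^2)$ maps $\sigma_{\min}(Y^{k+1})$ to $\sigma_{\min}(Y^k+\gamma Z)\ge(2-\gamma)\|Z\|$. Since $8\|Z\|^2\le1$, it maps $2\|Z\|$ to at most $(2-\gamma)\|Z\|$. Hence $\sigma_{\min}(Y^{k+1})\ge2\|Z\|$. Moreover, $M^k+\gamma' I$ is nonsingular for $0\le\gamma'\le\gamma$, and the second factor on the left of \eqref{last} is positive definite. Therefore $\det M^{k+1}<0$.

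Every cluster point thus has $\vartheta=T+1+a_0$ and $Y=ZM$ with $\det M<0$, and $F$ is a polynomial near it. Stationarity gives $M(Y^\top Y-I)=I$, so $\det(Y^\top Y-I)<0$. Choose unit vectors $v$ and $e$ with $v^\top(Y^\top Y-I)v<0$ and $e\perp\ran Z$. Then
\[
\Theta_a(Y+\varsigma ev^\top,\vartheta)-\Theta_a(Y,\vartheta)=\tfrac12\varsigma^2\,v^\top(Y^\top Y-I)v+\tfrac14\varsigma^4 ,
\]
so the cluster point is a strict saddle.
\end{proof}

\begin{remark}
The function in Theorem~\ref{thm:neg} satisfies Assumption~\ref{ass}. For almost every $a\in\mathcal U$ and any $t<1$, a large penalty therefore leads almost surely to a local minimizer. The proof also shows that the generic result of \cite{DD22} for the proximal point method becomes false when the damping is removed.
\end{remark}

\section{Structured cardinality penalized problems}\label{sec:scp}
We return to \eqref{SCP}, with an arbitrary nonzero matrix $D\in\R^{m\times n}$.

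\begin{assumption}\label{ass:scp}
The loss $f$ is convex, $L_f$-Lipschitz and definable, and $f\circ A$ is level-bounded.
\end{assumption}

Following \cite{BTW}, a local minimizer $x$ is called \emph{$\nu$-strong} if $|(Dx)_i|\notin(0,\nu)$ for all $i$. Let $\sigma(D)$ be the smallest positive number that occurs as a singular value of a row submatrix of $D$. Given $\nu>0$, a vector $a\in\R^n$ and caps $\nu_i>\nu$, consider the perturbed capped-$\ell_1$ objective
\[
\Phi(x)=f(Ax)-\ip{a}{x}+\frac{\lambda_0}{\nu}\sum_{i=1}^m\min\{|(Dx)_i|,\nu_i\}.
\]
The limit $a=0$, $\nu_i=\nu$ is the usual relaxation. The function $\Phi$ is generally not weakly convex. Up to a constant, however, it is obtained by minimizing over $w$ in
\begin{equation}\label{lift}
\min_{x\in\R^n,\ w\in[0,1]^m}\ f(Ax)-\ip{a}{x}+\frac{\lambda_0}{\nu}\sum_{i=1}^mw_i\big(|(Dx)_i|-\nu_i\big).\tag{SCP$_{\mathrm L}$}
\end{equation}
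This problem has the form \eqref{P}. We take $u=(x,w)$ and $Bu=(Ax,Dx,w)$, let $G$ be the indicator function of $\R^n\times[0,1]^m$, and set
\[
F(p,y,w)=f(p)+\frac{\lambda_0}{\nu}\sum_{i=1}^m(w_i)_+|y_i| .
\]
The linear term is given by the vector $(a,\lambda_0\nu_1/\nu,\dots,\lambda_0\nu_m/\nu)$. The function $F$ is weakly convex by the identity used in Step 2 of the preceding proof. When $Q$ is a multiple of the identity, one iteration requires the proximal map of $f$, a projection onto a box, and the solution of $m$ piecewise quadratic problems in two variables.

\begin{theorem}\label{thm:scp}
Under Assumption~\ref{ass:scp}, there is $\varepsilon>0$ with the following property. For every $\nu>0$ and almost every $(a,\nu_1,\dots,\nu_m)$ with $\|a\|<\varepsilon$ and $\nu_i>\nu$, Theorem~\ref{thm:main} applies to \eqref{lift}. Let $t\notin\mathcal E$, let $\mathcal W$ be bounded, and let $\rho$ be sufficiently large. Then, for almost every initial point in $\mathcal W$, the $x$-components of the iterates converge to a point $\hat x$ that satisfies the following.
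\begin{itemize}
\item[(i)] The point $\hat x$ is a strict local minimizer of $\Phi$.
\item[(ii)] If $\nu(L_f\|A\|+\|a\|)<\lambda_0\sigma(D)$, then $\hat x$ is a $\nu$-strong local minimizer of $f(Ax)-\ip{a}{x}+\lambda_0\|Dx\|_0$.
\item[(iii)] If, in addition, $f$ is polyhedral, then $\hat x$ is a $\nu$-strong local minimizer of \eqref{SCP}. For such $f$, one can take $\mathcal E=\{1\}$.
\end{itemize}
\end{theorem}

\begin{proof}
A level-bounded convex function grows at least linearly. Hence the objective of \eqref{lift} is level-bounded when $\varepsilon$ is small. By Theorem~\ref{thm:main}, the limit $(\hat x,\hat w)$ is almost surely a strict local minimizer of \eqref{lift}.

(i) Put $\hat y=D\hat x$. The objective is affine in $w$, so strictness implies $|\hat y_i|\ne\nu_i$ for all $i$. It also implies that $\hat w$ is the indicator vector of $\mathcal I=\{i:|\hat y_i|<\nu_i\}$. For $x$ near $\hat x$, the minimum over $w$ is still attained at $\hat w$. This proves (i).

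(ii) Let $D_{\mathcal I}$ be the submatrix with rows in $\mathcal I$, and let $e=-D_{\mathcal I}^\dagger\hat y_{\mathcal I}$. Then $D_{\mathcal I}e=-\hat y_{\mathcal I}$ and $\|e\|\le\|\hat y_{\mathcal I}\|/\sigma(D)$. By (i),
\[
0\le\Phi'(\hat x;e)\le\frac{L_f\|A\|+\|a\|}{\sigma(D)}\|\hat y_{\mathcal I}\|-\frac{\lambda_0}{\nu}\|\hat y_{\mathcal I}\|_1 ,
\]
which forces $\hat y_{\mathcal I}=0$. All other components exceed $\nu$ in absolute value. Near $\hat x$, both penalties are constant on $\ker D_{\mathcal I}$, so $\hat x$ minimizes $f(Ax)-\ip{a}{x}$ on this subspace. At nearby points outside the subspace, $\|Dx\|_0$ is larger by at least one. Continuity of the loss now gives (ii).

(iii) By the proof of (ii), $a\in A^\top\partial f(A\hat x)+\ran D_{\mathcal I}^\top$. For polyhedral $f$, only finitely many sets of this form arise as $\hat x$ and $\mathcal I$ vary, and all of them are closed. Choose $\varepsilon$ smaller than every positive distance from the origin to one of these sets. The set containing $a$ then contains $0$. Thus $\hat x$ minimizes $f(Ax)$ on $\ker D_{\mathcal I}$, and we conclude as in (ii). Finally, $F$ and $G$ are piecewise linear-quadratic in this case.
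\end{proof}

\begin{remark}
If $D$ has full row rank, then $\sigma(D)=\sigma_{\min}(D^\top)$. As $a\to0$, the condition in (ii) becomes the exactness condition of \cite{BTW}. Part (i) places no restriction on $\nu$.

For the least-squares loss $\frac12\|Ax-b\|^2$ with $A$ injective, the data already supply the linear term $A^\top b$. Theorem~\ref{thm:main} then applies for almost every $b$ without any artificial perturbation. This covers the SCAD, MCP and log-sum penalties, applied to the entries of $Dx$ or to the Euclidean norms of groups of entries, as in isotropic nonconvex total variation.
\end{remark}

\section{Conclusions}\label{sec:concl}
We studied definable weakly convex composite problems with a level-bounded objective, one finite-valued term and a generic linear term. For these problems, the relaxed proximal ADMM with a large fixed penalty converges almost surely to a strict local minimizer, for all but finitely many relaxation parameters. Both terms may be nonsmooth, and the multipliers need not be unique. A counterexample shows that the unrelaxed method lacks this property. For structured cardinality penalties, the result gives a local optimality guarantee without a rank condition on $D$.

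Our analysis does not cover the Halpern and fast Krasnosel'ski\u{\i}--Mann accelerations used in \cite{BTW}. We also do not know whether the failure at $t=1$ can occur for an open set of linear terms in a piecewise linear-quadratic problem.

\end{document}
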